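# Almost Global Consensus of Second-Order Systems on Lie Groups of Dimension at Least Three by One Smooth Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each connected Lie group of dimension at least three, a single consensus feedback is constructed for any number of fully actuated mechanical agents. The feedback is $C^\infty$, time invariant and memoryless. An agent uses its own inertia and body velocity, and the relative configurations and body velocities of its current neighbors.

The network may be directed and switching. Its weights must be bounded, and for all large $t$ the links that have been active at least $m(t)$ times must contain a rooted spanning tree. The function $m$ is fixed before the design and may diverge arbitrarily slowly. For every such network, every initial configuration and almost every initial velocity, the agents converge to rest at a common configuration. Neither Lyapunov stability nor a rate of convergence is asserted for this feedback.

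For rigid bodies on $\mathrm{SO}(3)$, a second, explicit polynomial feedback is given. On every fixed connected undirected graph, it drives almost every initial state exponentially to a stable common rotation.

## I. Introduction

A consensus algorithm brings a group of agents to a common state using only information from neighbors. In a Euclidean space, one rule serves a very large class of networks: the Laplacian flow converges from every initial state, for any number of agents, on every uniformly connected switching digraph [2]. The configurations of rigid bodies and vehicles belong instead to a Lie group, and it is natural to ask for a rule of the same scope there.

A general framework for coordination on Lie groups is developed in [3]. Seshan et al. [4] treat groups that have a bi-invariant metric and a $G$-polar Morse function. They obtain local stability on connected undirected graphs and almost global convergence on trees. Krishna, Khorrami and Tzes [1] remove these two hypotheses on the group for mechanical agents. Their results are local and concern trees, and they name general connected graphs with switching as the next problem. Recent almost global and global attitude controllers also assume an acyclic graph [5].

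Cycles cause real difficulties. Gradient flows synchronize all connected undirected graphs on spheres of dimension at least two [6] and on simply connected real Stiefel manifolds [7]. On a closed manifold that is not simply connected, such as $\mathrm{SO}(3)$, the standard gradient flows are multistable on long cycles [8]. Directed links can create attracting rotations even on the two-sphere, as shown for a discrete-time algorithm in [9].

The established remedies each require an extra resource:

- Reshaped potentials need a bound on the size of a fixed undirected network [10], [11].
- Dynamic controllers store and exchange auxiliary variables [12].
- Gossip algorithms need timed random choices [10], [13].

This paper shows that second-order agents can obtain almost global convergence without these resources. The contributions are:

1. On every connected Lie group of dimension at least three, compact or not, one smooth static feedback achieves consensus at rest from every configuration and almost every velocity. The number of agents is arbitrary, and the network may be any bounded switching digraph that is $m$-rooted in the sense of Section II (Theorem 1).
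2. For a slowly growing $m$, this condition covers all uniformly rooted networks, as well as networks on which the Euclidean Laplacian flow fails (Section IV).
3. On $\mathrm{SO}(3)$, an explicit polynomial feedback gives almost global, exponentially fast attitude consensus on every fixed connected undirected graph. The final angular velocity is common and nonzero (Theorem 2).

The first feedback lets each agent perform a small decaying oscillation. Its amplitude serves as a clock, and the digits of the phase differences serve as random numbers. The closed loop thereby executes a gossip algorithm.

Several ingredients are borrowed. The idea of reaching consensus through a favorable run of random neighbor choices comes from [13]. Separating a configuration into a center and a small oscillation resembles the transverse function approach [14]. Lemma 2 is a persistent excitation argument of the type in [15].

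Section II presents the feedback for a general group. Section III treats attitude consensus, and Section IV gives an example. The proofs are collected in the Appendices.

### A. Notations

Let $G$ be a connected Lie group of dimension $d$, with identity $e$ and Lie algebra $\mathfrak g$. Fix an inner product on $\mathfrak g$ and an orthonormal basis $e_1,\dots,e_d$. The components of $w\in\mathfrak g$ are denoted by $w^l$. The left-invariant Riemannian distance from $e$ to $x$ is $\|x\|$; closed balls are compact.

Translations of tangent vectors are written as products. For a smooth function $\Psi$, the vector $\nabla\Psi(x)\in\mathfrak g$ is defined by
$$\langle\nabla\Psi(x),w\rangle=\tfrac{d}{ds}\big|_{s=0}\Psi(x\exp sw).$$
The imaginary unit is $\mathrm i$.

## II. Consensus Algorithms on Lie Groups

Consider agents $i\in\mathcal V=\{1,\dots,n\}$ with configurations $\gamma_i\in G$, body velocities $v_i\in\mathfrak g$ and inertia tensors $\mathbb I_i$. Their equations of motion are [16]
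$$\gamma_i'=\gamma_iv_i,\qquad v_i'-\mathbb I_i^\sharp\big(\operatorname{ad}^*_{v_i}\mathbb I_i^\flat v_i\big)=\mathbb I_i^\sharp u_i .\tag{1}$$

A *network* is a family of bounded measurable weights $a_{ij}:[0,\infty)\to[0,\infty)$ with $a_{ii}=0$. Agent $i$ receives information from agent $j$ when $a_{ij}(t)>0$. The control inputs have the form
$$u_i=-\operatorname{ad}^*_{v_i}\mathbb I_i^\flat v_i+\mathbb I_i^\flat\Big(f_0(v_i)+\sum_{j}a_{ij}(t)\,f(\gamma_j^{-1}\gamma_i,v_i,v_j)\Big).\tag{2}$$

For $\alpha>0$, an *$\alpha$-contact* of a weight $a$ is an interval $[\ell,\ell+1]$, with $\ell\ge0$ an integer, on which $\int a\ge\alpha$.

Let $m:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. A network is ***$m$-rooted*** if there is $\alpha>0$ with the following property: for every sufficiently large $t$, there is a directed spanning out-tree such that, for each of its edges $j\to i$, the weight $a_{ij}$ has at least $m(t)$ $\alpha$-contacts in $[0,t]$. The tree and its root may depend on $t$.

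A network is *uniformly rooted* if, for some integer $T$ and some $\delta>0$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ contain a spanning out-tree for every $t$. This includes the hypothesis of [2]. Such a network is $m$-rooted whenever $m(t)=o(t)$. Indeed, one of the $n^{n-1}$ out-trees occurs in at least $\lfloor t/T\rfloor/n^{n-1}$ of the consecutive windows before time $t$. Each occurrence gives every edge of that tree a $(\delta/T)$-contact.

### Consensus objective I

The objective is that, for some $g_\infty\in G$,
$$\lim_{t\to\infty}\gamma_i(t)=g_\infty,\qquad\lim_{t\to\infty}v_i(t)=0,\qquad\forall i\in\mathcal V.\tag{3}$$

A single error function on $G$ generally has undesired critical points. A finite family is used instead.

**Lemma 1.** *There are a finite open cover $U_1,\dots,U_q$ of $G$ and smooth functions $\Psi_c:U_c\to[0,\infty)$ with compact sublevel sets, such that $e\in U_c$ is the only zero and the only critical point of $\Psi_c$. Moreover, there are $d_*>0$ and $C_*\ge1$ such that the ball $\|x\|\le d_*$ lies in every $U_c$, and*
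$$\|x\|\le d_*,\quad\Psi_c(\tilde x)\le\Psi_c(x)\quad\Longrightarrow\quad\|\tilde x\|\le C_*\|x\|.\tag{4}$$

*Proof.* A connected Lie group is diffeomorphic to $K\times\mathbb R^l$, with $K$ a compact connected manifold [17]. Any two points of $K$ lie in an open subset diffeomorphic to a Euclidean space. By compactness of $K$, finitely many open sets $U_c\ni e$ cover $G$ and admit diffeomorphisms $\Phi_c:U_c\to\mathbb R^d$ with $\Phi_c(e)=0$. Set $\Psi_c=|\Phi_c|^2$. Property (4) holds because each $\Phi_c$ is a homeomorphism that is bi-Lipschitz near $e$. ∎

**Velocity coordinates.** Assume $d\ge3$. Identify $\operatorname{span}(e_1,e_2)$ with $\mathbb C$, and let $P=\operatorname{span}(e_3,\dots,e_d)$. Write $y\in\mathfrak g$ as $y=z+p$, with $z=|z|e^{2\pi\mathrm i\phi}$ and $p\in P$. Define
$$E(y)=\exp\big(p+\langle p,e_3\rangle z\big)\exp(z),\qquad Y(y)=\big(2\pi\mathrm i-\rho(|z|)\big)z-p.$$
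The function $\rho$ will be smooth, bounded, positive on $(0,\infty)$, and zero to infinite order at $0$.

Define $B(y):P\to\mathfrak g$ by $B(y)w=(dE_yw)E(y)^{-1}$. At $p=0$,
$$B(z)w=w+\langle w,e_3\rangle z.\tag{5}$$

The map $\kappa_0(y)=E(y)^{-1}dE_y(Y(y))$ vanishes at $0$ and has the invertible derivative $z+p\mapsto2\pi\mathrm iz-p$ there. Cutting off its nonlinear part in a sufficiently small ball gives a diffeomorphism $\kappa:\mathfrak g\to\mathfrak g$ that equals $\kappa_0$ near $0$. Put
$$y_i=\kappa^{-1}(v_i),\qquad h_i=\gamma_iE(y_i)^{-1},\qquad x_{ij}=h_j^{-1}h_i=E(y_j)\,\gamma_j^{-1}\gamma_i\,E(y_i)^{-1}.$$
The point $h_i$ is called the *center* of agent $i$.

**Control input.** Given a smooth map $W:G\times\mathfrak g\times\mathfrak g\to P$, use (2) with
$$f_0(v)=d\kappa_y\,Y(y),\qquad f(g,v,\tilde v)=d\kappa_y\,W\big(E(\tilde y)\,g\,E(y)^{-1},y,\tilde y\big),\tag{6}$$
where $y=\kappa^{-1}(v)$ and $\tilde y=\kappa^{-1}(\tilde v)$. The closed loop satisfies
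$$z_i'=\big(2\pi\mathrm i-\rho(|z_i|)\big)z_i,\qquad p_i'=-p_i+w_i,\qquad w_i=\sum_ja_{ij}(t)\,W(x_{ij},y_i,y_j).\tag{7}$$
Wherever $\kappa(y_i)=\kappa_0(y_i)$, differentiating $h_i$ gives
$$h_i'=h_i\big[dE(Y)-dE(Y+w_i)\big]E^{-1}=-h_iB(y_i)w_i.\tag{8}$$
Thus the coupling never disturbs $z_i$. At small velocities, a center moves only when its agent is coupled to a neighbor.

**Coupling.** Divide the indices $k=1,2,\dots$ into consecutive *blocks*, the $b$th of which has $b^2$ elements. Let $b(k)$ be the block of $k$, and set
$$r_k=4^{-k},\qquad Q_k=20\,q\,b(k)^2 .$$
Choose the following smooth cutoffs with values in $[0,1]$.

- The function $\chi_k$ on $\mathfrak g$ equals $1$ where $2r_k\le|z|\le3r_k$ and $|p|\le1$. It is supported where $\frac32r_k\le|z|\le\frac72r_k$ and $|p|\le2$.
- The function $\beta_{k,c}$ on $\mathbb R/\mathbb Z$ equals $1$ on $Q_k^{-1}[5c-1,5c+1]$ and vanishes outside $Q_k^{-1}(5c-2,5c+2)$.
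- The function $\zeta_{k,c}$ on $G$ equals $1$ on $\{\Psi_c\le R_k\}$ and is supported in $\{\Psi_c\le R_k+1\}$.

The coupling is $W=\sum_{k\ge1}\varepsilon_kW_k$, where
$$W_k(x,y,\tilde y)=\chi_k(y)\chi_k(\tilde y)\sum_{c=1}^q\beta_{k,c}\big(N_k(\tilde\phi-\phi)\big)\,\zeta_{k,c}(x)\,B(y)^{\top}\nabla\Psi_c(x).\tag{9}$$
Each $W_k$ is smooth and compactly supported. The levels $R_k$, the integers $N_k$, the gains $\varepsilon_k$ and the function $\rho$ are selected in Appendix A, using only $G$ and $m$.

**Theorem 1.** *Let $G$ be a connected Lie group of dimension at least three, and let $m$ be nondecreasing and unbounded. Then the maps $f_0$ and $f$ in (6) are $C^\infty$, and the solutions of (1)–(2) exist for all $t\ge0$. For every $n\ge2$, every $m$-rooted network and every initial configuration in $G^n$, objective (3) is achieved for Lebesgue almost every initial velocity in $\mathfrak g^n$.*

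*Proof.* See Appendices A and B. ∎

The exceptional null set may depend on the network and on the initial configuration. States in which all agents are exactly at rest are equilibria. The construction relies on exact measurements and on rapidly decreasing gains, and it is not claimed to be Lyapunov stable or efficient. It shows that the topology of $G$ does not prevent almost global consensus by smooth static feedback, even when the network is unknown, directed and switching.

## III. Attitude Consensus of Multiple Bodies

On a fixed undirected graph, motion can be exploited much more simply. Consider rigid bodies
$$\dot R_i=R_i\hat\omega_i,\qquad J_i\dot\omega_i+\omega_i\times J_i\omega_i=u_i,\tag{10}$$
where $R_i\in\mathrm{SO}(3)$, $\omega_i=(\omega_{i1},\omega_{i2},\omega_{i3})$ and $\hat\omega x=\omega\times x$. The relative attitudes are $R_{ij}=R_j^\top R_i$.

### Consensus objective II

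The objective is that, for some $\nu>0$ depending on the initial state,
$$\lim_{t\to\infty}R_{ij}(t)=\mathbf I_3,\qquad\lim_{t\to\infty}\omega_i(t)=\nu e_1,\qquad\forall i,j\in\mathcal V.\tag{11}$$
The control input is
$$\begin{aligned}\mu_i&=\sum_ja_{ij}\Big[R_{ij}^\top(e_3+\omega_j\times e_3)-(2-e_3^\top R_{ij}e_3)\,\omega_i\times e_3\Big],\\ u_i&=\omega_i\times J_i\omega_i+J_i\Big[e_3\times(\mu_i-\omega_{i3}\omega_i)+(\omega_{i2}-\omega_{i3})e_3\Big].\end{aligned}\tag{12}$$

Two components of the input synchronize the axes $R_ie_3$ on the two-sphere, where the usual potential has no undesired minima [6]. The common axis almost always keeps moving. Its direction of motion supplies a second common direction, with which the third input aligns each body. Agreement on velocities was also used to constrain relative configurations in [3].

**Theorem 2.** *Let the weights $a_{ij}=a_{ji}\ge0$ be constant and define a connected graph. Under (12), objective (11) is achieved exponentially fast from almost every initial state. Moreover, for every $\nu_0>0$ the set*
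$$\{R_1=\dots=R_n,\ \ \omega_1=\dots=\omega_n=\nu_0e_1\}$$
*is Lyapunov stable, and every solution starting sufficiently near it satisfies (11).*

*Proof.* See Appendix C. ∎

The constants in the exponential estimate may depend on the graph and on the initial state.

## IV. An Example

Take three agents and divide time into consecutive periods of length $k+2$, for $k=1,2,\dots$. In period $k$, first $a_{21}=1$ for one time unit, then $a_{23}=1$ for $k$ units, and finally $a_{32}=1$ for one unit. All other weights are zero.

Consider the scalar Laplacian flow $x_i'=\sum_ja_{ij}(x_j-x_i)$ starting at $(0,1,1)$. All states stay in $[0,1]$, and $x_1$ stays at $0$. Before the last unit of period $k$, we have $|x_2-x_3|\le e^{-k}$. Hence $x_3$ moves by at most $\sum_ke^{-k}<1$ in total, and consensus fails. By linearity, it fails for almost every initial state.

On the other hand, each edge of the tree $1\to2\to3$ has $\sqrt{2t}+O(1)$ unit contacts by time $t$. The network is therefore $m$-rooted for $m(t)=\log(1+t)$. The feedback of Theorem 1 for this $m$ achieves almost global consensus here, and also on every uniformly rooted network.

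## Conclusions

Every connected Lie group of dimension at least three carries one smooth static feedback that gives almost global consensus on all $m$-rooted switching digraphs, for any rate $m$ fixed in advance. On $\mathrm{SO}(3)$ with a fixed connected undirected graph, a polynomial feedback gives almost global consensus together with stability and exponential convergence, at a nonzero final speed. Groups of dimension one and two are not treated. Whether the generality of Theorem 1 can be combined with Lyapunov stability is left open.

## Appendices

### A. Selection of the parameters

The next lemma says that a center reaches a stationary target after sufficiently many contacts.

**Lemma 2.** *Fix $k\ge1$ and $R,\eta>0$. There is $\varepsilon^*\in(0,1)$ such that each $\varepsilon\in(0,\varepsilon^*]$ admits an integer $M$ with the following property.*

*Let $a:[t_-,t_+]\to[0,k]$ be measurable and have at least $M$ $(1/k)$-contacts. Let $z(t)=r(t)e^{2\pi\mathrm i(t+\phi)}$, with $r$ monotone and valued in $[2r_k,3r_k]$. Suppose that, for some $c$,*
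$$x'=-xB(z+p)w,\qquad p'=-p+w,\qquad w=\varepsilon a\,B(z+p)^\top\nabla\Psi_c(x),$$
*with $|p|\le1$ throughout and $\Psi_c(x(t_-))\le R$. Then $\Psi_c(x(t_+))\le\eta$.*

*Proof.* Along the solution,
$$\tfrac{d}{dt}\Psi_c(x)=-\varepsilon a\,|B(z+p)^\top\nabla\Psi_c(x)|^2\le0.\tag{13}$$
Thus $x$ stays in a compact set, and both $w$ and the speed of $x$ are $O(\varepsilon)$. All implied constants are independent of $\varepsilon$ and of the solution. After a time $\log(1/\varepsilon)$, also $p=O(\varepsilon)$.

For a unit vector $u\in\mathfrak g$ and $z_0(s)=re^{2\pi\mathrm i(s+\phi)}$, equation (5) gives
$$|B(z_0(s))^\top u|^2=\big(\langle u,e_3\rangle+\langle u,z_0(s)\rangle\big)^2+\sum_{l\ge4}(u^l)^2 .$$
This vanishes for at most two values of $s$ modulo $1$. Hence
$$\int_0^1a\,|B(z_0)^\top u|^2\,ds>0\qquad\text{whenever }0\le a\le k\text{ and }\int_0^1a\ge1/k.$$
These weights form a weak-$*$ compact set, and $(u,r,\phi)$ ranges over a compact set. The integral is jointly continuous, so it has a lower bound $\lambda>0$.

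Suppose that $\Psi_c(x(t_+))>\eta$. Then $|\nabla\Psi_c(x)|\ge c_1>0$ throughout, where $c_1$ depends only on $R$ and $\eta$. Discard the contacts that begin within the initial time $\log(1/\varepsilon)$. Also discard those on which $r$ changes by more than $\varepsilon$; there are at most $1/\varepsilon$ of them.

On each remaining contact, freeze $x$ and $r$ at their initial values and replace $p$ by $0$. This changes $B^\top\nabla\Psi_c$ by $O(\varepsilon)$. By (13), $\Psi_c$ decreases on the contact by at least
$$\varepsilon\big(\lambda c_1^2-O(\varepsilon)\big)\ge\tfrac12\varepsilon\lambda c_1^2,$$
provided $\varepsilon^*$ is small. This is impossible if $M>1+\log(1/\varepsilon)+1/\varepsilon+2R/(\varepsilon\lambda c_1^2)$. ∎

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,\frac52]$ and $1$ on $[3,\infty)$. For numbers $1=\rho_0\ge\rho_1\ge\dots>0$, set $\rho(0)=0$, $\rho=1$ on $[3r_1,\infty)$, and
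$$\rho(r)=\rho_k+(\rho_{k-1}-\rho_k)\,\vartheta(r/r_k)\qquad\text{on }[3r_{k+1},3r_k].$$

Let $\varrho$ solve $\varrho'=-\rho(\varrho)\varrho$ with $\varrho(0)=1$. It is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Define times $t_k<S_k<T_k<t_{k+1}$ by
$$\varrho(t_k)=4r_k,\qquad\varrho(S_k)=3r_k,\qquad\varrho(T_k)=2r_k .$$
The interval $[t_k,t_{k+1}]$ is called *round $k$*. The times $t_k$ and $S_k$ depend only on $\rho_0,\dots,\rho_{k-1}$, whereas $T_k\ge\log(5/4)/\rho_k$.

Start with $D_1=N_0=Q_0=1$. For $k=1,2,\dots$, make the following choices in order.

**(P1)** Choose $R_k$ so that the open sets $\{\Psi_c<R_k\}$ cover the ball $\|x\|\le D_k$. By compactness, there is $\sigma_k>0$ such that every set of diameter at most $\sigma_k$ that meets this ball lies in one of these open sets. Let $L_k$ be the maximum of $\|x\|$ on $\bigcup_c\{\Psi_c\le R_k+1\}$, and set $D_{k+1}=D_k+L_k+1$.

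**(P2)** Consider the *truncated system* given by (7)–(8), with $W$ replaced by $\sum_{l<k}\varepsilon_lW_l$ and with $\rho$ replaced by $\rho_{k-1}$ on $[0,3r_k]$. It involves only earlier choices. Allow at most $k$ agents, weights at most $k$, time intervals of length at most $t_k$, and initial data with $\|h_i\|,|y_i|\le k$.

All these solutions stay in a compact set. By Gronwall's inequality, the final values of the $x_{ij}$ are Lipschitz in the initial data, with a common constant $\Lambda_k$. Choose a positive multiple $N_k$ of $Q_{k-1}N_{k-1}$ with $k\Lambda_k/N_k\le\sigma_k$. This determines $W_k$.

**(P3)** Choose $\eta_k>0$ so that, for all $c$, $\Psi_c(x)\le\eta_k$ implies $\|x\|\le e^{-b(k)^4}$. Apply Lemma 2 to $(k,R_k,\eta_k)$. Choose $\varepsilon_k\in(0,\varepsilon^*]$ with $\varepsilon_k\|W_k\|_{C^k}\le2^{-k}$, and let $M_k$ be the corresponding integer.

**(P4)** Choose a positive $\rho_k\le\min(\rho_{k-1},2^{-k^2})$ so small that
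$$T_k\ge2k,\qquad m(T_k-k)\ge S_k+k+1+M_k.$$

By (P3), the series for $W$ converges in every $C^l$ norm. By (P4), the $l$th derivative of $\rho$ on $[3r_{k+1},3r_k]$ is $O(4^{kl}2^{-(k-1)^2})$. Thus $\rho$ is smooth and vanishes to infinite order at $0$. It follows that $Y$, $\kappa$, $f_0$ and $f$ are smooth.

### B. Proof of Theorem 1

Since $W$ is bounded, (7) shows that every $y_i$ is bounded. The velocities are therefore bounded, and solutions exist for all $t\ge0$.

Fix the network and the initial configuration. Fix also $p_i(0)$ and $|z_i(0)|>0$ for all $i$. Give the vector of initial phases $\phi=(\phi_1,\dots,\phi_n)\in[0,1)^n$ the uniform distribution. Since $\kappa$ is a diffeomorphism, Fubini's theorem reduces the claim to proving (3) with probability one.

**Step 1: the clock.** By (7), there are constants $\tau_i$, independent of $\phi$, such that
$$z_i(t)=\varrho(t+\tau_i)\,e^{2\pi\mathrm i(t+\phi_i)}.$$
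Phase differences are constant. Since $z_i\to0$, (P3) gives $w_i\to0$, and hence $p_i\to0$, uniformly in $\phi$. There is thus a time $t_0$, independent of $\phi$, after which (8) holds and $|p_i|\le1$ for all $i$.

Moreover, $\varrho(t+\tau_i)/\varrho(t)\to1$. Consequently, the following statements hold for all $k\ge k_0$, with $k_0$ independent of $\phi$.

(a) During round $k$, all terms $W_l$ with $l\ne k$ vanish. On $[S_k+k,T_k-k]$, we have $|z_i|\in[2r_k,3r_k]$ and $\chi_k(y_i)=1$ for every $i$. All weights are at most $k$.

(b) There is a spanning out-tree $\mathcal T_k$, depending only on the network, each of whose edges has at least $M_k$ $(1/k)$-contacts in $[S_k+k,T_k-k]$.

(c) On each cube of side $1/N_k$, the map $\phi\mapsto x_{ij}(t_k)$ has an image of diameter at most $\sigma_k$.

For (b), apply $m$-rootedness at time $T_k-k$ and use (P4). At most $S_k+k+1$ contacts begin before $S_k+k$.

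For (c), note that the state at $t_0$ is a bounded Lipschitz function of $\phi$, with the maximum norm on the phases. For large $k$, its bound, its Lipschitz constant and $n$ are all at most $k$. On $[t_0,t_k]$ we have $|z_i|>\frac72r_k$, so the solution obeys the truncated system. Now apply (P2).

**Step 2: the digits.** Let $\mathcal F_k$ be the $\sigma$-algebra generated by the grid cubes of side $1/N_k$. Define
$$\xi_i^k=\lfloor Q_kN_k\phi_i\rfloor\bmod Q_k .$$
The vector $\xi^k$ is uniform on $(\mathbb Z/Q_k\mathbb Z)^n$ and independent of $\mathcal F_k$. It is $\mathcal F_{k+1}$-measurable because $Q_kN_k$ divides $N_{k+1}$. Furthermore,
$$N_k(\phi_j-\phi_i)\equiv(\xi_j^k-\xi_i^k+\theta)/Q_k\pmod1\qquad\text{for some }|\theta|<1.$$

Call the ordered pair $(i,j)$ *selected* in round $k$ if $\xi_j^k-\xi_i^k\in\{3,\dots,5q+2\}$ modulo $Q_k$. If the pair is not selected, all its factors $\beta_{k,c}$ in (9) vanish. If $\xi^k_j-\xi^k_i=5c$, its factor $\beta_{k,c}$ equals $1$. In every case, at most one of these factors is nonzero.

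In a round of block $b$, each pair is selected with probability $1/(4b^2)$. The pairs $(i,j)$ and $(j,i)$ are never both selected, and digit differences belonging to two distinct unordered pairs are independent. The probability that two or more pairs are selected is therefore at most $n^4/b^4$.

Block $b$ has $b^2$ rounds, so these probabilities are summable. By the Borel–Cantelli lemma, almost surely at most one pair is selected in every sufficiently late round.

**Step 3: the effect of one round.** Let $\Delta(t)=\max_{i,j}\|x_{ij}(t)\|$ and $k\ge k_0$. If no pair is selected in round $k$, no center moves.

Suppose that only $(i,j)$ is selected. Then only $h_i$ can move. If it moves, then $\Psi_c(x_{ij}(t_k))\le R_k+1$ for the relevant $c$. The function $\Psi_c(x_{ij})$ is then nonincreasing during the round, by (13) with additional nonnegative cutoff factors. This has two consequences.

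First, $\Delta(t_{k+1})\le\Delta(t_k)+L_k$. By (P1) and Step 2, almost surely
$$\Delta(t_k)\le D_k\qquad\text{for all large }k.\tag{14}$$
Second, if $\Delta(t_k)\le d_*$, then (4) gives, throughout the round and for every agent $l$,
$$\Delta(t)\le(1+C_*)\Delta(t_k),\qquad\|h_l(t_k)^{-1}h_l(t)\|\le(1+C_*)\Delta(t_k).\tag{15}$$

By (c) and (P1), an $\mathcal F_k$-measurable index $c_k(i,j)\in\{1,\dots,q\}$ can be chosen so that
$$\|x_{ij}(t_k)\|\le D_k\quad\Longrightarrow\quad\Psi_{c_k(i,j)}(x_{ij}(t_k))<R_k.$$
Call round $k$ a *hit for $(i,j)$* if $\xi_j^k-\xi_i^k=5c_k(i,j)$ and no other pair is selected. Call it *quiet* if no pair is selected. For $b=b(k)>n$, Step 2 and a union bound give
$$\Pr(\text{hit for }(i,j)\mid\mathcal F_k)\ge\frac1{40qb^2},\qquad\Pr(\text{quiet}\mid\mathcal F_k)\ge1-\frac{n^2}{b^2}.\tag{16}$$

Suppose that round $k$ is a hit for $(i,j)$, that $j\to i$ is an edge of $\mathcal T_k$, and that $\Delta(t_k)\le D_k$. Then all cutoffs in the active term equal $1$ on $[S_k+k,T_k-k]$. By (a) and (b), Lemma 2 applies there. Since the error function does not increase during the rest of the round, (P3) yields
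$$\|x_{ij}(t_{k+1})\|\le e^{-b^4}.\tag{17}$$

**Step 4: successful blocks.** In a late block $b$, some agent $o$ is the root of $\mathcal T_k$ in at least $b^2/n$ rounds. Call these rounds *eligible*.

Consider any choice $k_1<\dots<k_{n-1}$ of eligible rounds, and start with the set $A=\{o\}$. For $l=1,\dots,n-1$, use a fixed rule to choose an edge $j_l\to i_l$ of $\mathcal T_{k_l}$ that leaves $A$, and add $i_l$ to $A$. Such an edge exists because $A$ contains the root.

Associate with this choice the event that each round $k_l$ is a hit for $(i_l,j_l)$ and all other rounds of the block are quiet. These events are disjoint for different choices. Call the block *successful* if one of them occurs.

Condition on $\mathcal F_k$, where $k$ is the first round of the block. By (16) and successive conditioning, the probability of success is at least
$$\binom{\lceil b^2/n\rceil}{n-1}(40qb^2)^{-(n-1)}\Big(1-\frac{n^2}{b^2}\Big)^{b^2}.$$
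As $b\to\infty$, this tends to $e^{-n^2}(40qn)^{-(n-1)}/(n-1)!$. It is therefore at least some $\pi_0>0$ for all large $b$.

The probability that none of the blocks $b,\dots,2b$ is successful is then at most $(1-\pi_0)^b$. By the Borel–Cantelli lemma, almost surely each sufficiently late range of this form contains a successful block.

In a successful block, the center $h_o$ never moves, and no other center moves after the round in which its agent joins $A$. By (14) and (17), every sufficiently late successful block $b$ ends with
$$\Delta\le2ne^{-b^4}.\tag{18}$$

**Step 5: convergence.** Let round $k$ belong to a sufficiently late block $b$. There is a successful block with index in $[b/3,b)$, and at most $b^3$ rounds have elapsed since its end. Starting from (18) and applying (15) inductively gives
$$\Delta(t_k)\le2n(1+C_*)^{b^3}e^{-(b/3)^4}.$$
The induction is valid because the right side is less than $d_*$ for large $b$.

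It follows that $\sum_k\Delta(t_k)<\infty$. By (15), every $h_i(t)$ converges, and all the limits equal one point $g_\infty$. Finally, $y_i\to0$ gives $\gamma_i=h_iE(y_i)\to g_\infty$ and $v_i=\kappa(y_i)\to0$. ∎

### C. Proof of Theorem 2

Three standard facts are used.

- For a smooth vector field, the initial states that converge to equilibria having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem and a countable covering [19].
- The states that converge exponentially to a given equilibrium form an immersed manifold. Its dimension is the number of eigenvalues with negative real part [19].
- Let an analytic function $V$ equal $V_*$ on a compact set of critical points. Near this set, $|V-V_*|^\theta\le C|\operatorname{grad}V|$ for some $C$ and some $\theta\in[\frac12,1)$. This is the Łojasiewicz inequality; its use below follows [18].

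**Step 1: the axis dynamics.** Put $s_i=R_ie_3$, $P_i=\mathbf I_3-s_is_i^\top$ and $c_{ij}=s_i^\top s_j$. Then $\dot s_i=R_i(\omega_i\times e_3)$. Differentiating again and using (12) gives
$$\ddot s_i+|\dot s_i|^2s_i=P_i\sum_ja_{ij}\big[s_j+\dot s_j-\dot s_i-(1-c_{ij})\dot s_i\big].\tag{19}$$
This is an autonomous system on $(T\mathbb S^2)^n$.

Let $V=\sum_{i<j}a_{ij}(1-c_{ij})$ and $H=\frac12|\dot s|^2+V$. Then $\dot H=-\mathcal D_s(\dot s)$, where
$$\mathcal D_s(w)=\sum_{i<j}a_{ij}\big[|w_i-w_j|^2+(1-c_{ij})(|w_i|^2+|w_j|^2)\big].$$
Since the graph is connected, $\mathcal D_s$ is positive definite unless all $s_i$ coincide.

Let $\mathcal C$ be the invariant manifold on which all pairs $(s_i,\dot s_i)$ coincide. Let $\mathcal S$ be the set of equilibria outside $\mathcal C$. The sublevel sets of $H$ are compact. By LaSalle's principle, every limit set lies in $\mathcal C\cup\mathcal S$.

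**Step 2: attraction to $\mathcal C$.** A motion in $\mathcal C$ is a geodesic of some speed $\nu\ge0$. In a parallel frame along it, the linearization of (19) is
$$\ddot x_i+\nu^2\Pi x_i=\sum_ja_{ij}\big[(x_j-x_i)+(\dot x_j-\dot x_i)\big],$$
where $\Pi$ is the constant projection normal to the geodesic. The common mode is tangent to $\mathcal C$. A mode with Laplacian eigenvalue $\lambda>0$ satisfies
$$\ddot x+\lambda\dot x+(\lambda+\nu^2\Pi)x=0 .$$
It decays exponentially, uniformly for bounded $\nu$.

Hence, on each sublevel set of $H$, some fixed-time map of the flow at least halves all sufficiently small distances to $\mathcal C$. A solution whose limit set meets $\mathcal C$ therefore approaches $\mathcal C$ exponentially.

**Step 3: the other solutions form a null set.** Suppose that the limit set lies in $\mathcal S$. On it, $V$ has a constant value $V_*$, and near it $\mathcal D_s$ is uniformly positive definite.

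Put $\tilde H=H-V_*+\epsilon\langle\operatorname{grad}V,\dot s\rangle$ and $Z=|\dot s|+|\operatorname{grad}V|$. For small $\epsilon>0$ and all large $t$, there are constants $c,C>0$ with
$$\tfrac d{dt}\tilde H\le-cZ^2,\qquad|\tilde H|^\theta\le CZ.$$
Since $\tilde H\to0$, it is nonnegative for large $t$. While it is positive, $-\frac d{dt}\tilde H^{1-\theta}$ is at least a constant multiple of $Z$. Thus $Z$ is integrable, and the solution converges to a single point of $\mathcal S$.

At such a point, take the variations $X^l=(P_1e_l,\dots,P_ne_l)$, as in [6]. Since $\operatorname{tr}P_iP_j=1+c_{ij}^2$,
$$\sum_{l=1}^3\operatorname{Hess}V(X^l,X^l)=\sum_{i<j}a_{ij}\big(4c_{ij}-2\operatorname{tr}P_iP_j\big)=-2\sum_{i<j}a_{ij}(1-c_{ij})^2<0.$$
The smallest eigenvalue of the symmetric operator $\lambda^2+\lambda\mathcal D_s+\operatorname{Hess}V$ is therefore negative at $\lambda=0$. It is positive for large $\lambda$, so it vanishes at some $\lambda>0$. This $\lambda$ is an eigenvalue of the linearization. Almost every solution of (19) thus approaches $\mathcal C$ exponentially.

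**Step 4: the limiting speed is almost always positive.** Along such a solution, $\dot H$ decays exponentially. Hence $H\to n\nu^2/2$ exponentially, for some $\nu\ge0$. If $\nu=0$, the solution converges exponentially to a rest point of $\mathcal C$.

By Step 2, the linearization at that point has exactly $4n-4$ eigenvalues with negative real part. The rest points of $\mathcal C$ form one two-dimensional orbit of the symmetry group $\mathrm{SO}(3)$. The states with $\nu=0$ are therefore covered by countably many $C^1$ images of manifolds of dimension $4n-2$. They form a null set in the $4n$-dimensional state space.

**Step 5: rotation about the axis.** Fix a solution of (19) with $\nu>0$. Let $F_i(t)\in\mathrm{SO}(3)$ have third column $s_i$, with its first two columns parallel along $s_i$. Write $R_i=F_i\exp(\psi_i\hat e_3)$. Then
$$\dot\psi_i=\omega_{i3},\qquad\omega_{i1}+\mathrm i\omega_{i2}=e^{-\mathrm i\psi_i}\Omega_i(t).$$
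Here $\Omega_i$ is determined by $F_i$, its modulus is $|\dot s_i|$, and $|\dot\Omega_i|$ is the norm of the right side of (19). Thus $\Omega_i$ converges exponentially. Choose the parallel frame so that the limit is $\nu$.

The third component of the closed loop becomes
$$\ddot\psi_i+\dot\psi_i=\operatorname{Im}\big(e^{-\mathrm i\psi_i}\Omega_i(t)\big)=-\nu\sin\psi_i+O(e^{-\lambda t})\tag{20}$$
for some $\lambda>0$. The rate $\dot\psi_i$ is bounded, and the energy $\frac12\dot\psi_i^2+\nu(1-\cos\psi_i)$ has derivative $-\dot\psi_i^2+O(e^{-\lambda t})$. Barbalat's lemma gives $\dot\psi_i\to0$ and then $\ddot\psi_i\to0$. Hence $\psi_i$ converges to a multiple of $\pi$.

Fix an odd multiple of $\pi$ and a large integer time $t_*$. Consider two solutions of (20) that converge to this multiple and stay within $\frac12$ of it after $t_*$. Their difference satisfies $\ddot\delta+\dot\delta=c(t)\delta$, with $c(t)>0$ for $t\ge t_*$. If $\delta(t_*)=0$ and $\dot\delta(t_*)\ne0$, then $|\delta|$ is strictly increasing, which contradicts $\delta\to0$.

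Such a solution is therefore determined by $\psi_i(t_*)$ alone, so these solutions form a null set in the $(\psi_i,\dot\psi_i)$-plane. The variables $(\psi_i,\dot\psi_i)$ parametrize the fibers over the axis states. Countable unions and Fubini's theorem show that, for almost every initial state, every $\psi_i$ converges to an even multiple of $\pi$.

These equilibria of the damped pendulum are exponentially stable, so the convergence is exponential. It follows that $\omega_i\to\nu e_1$ and $\dot s_i+\nu R_ie_2\to0$ exponentially. Thus both $R_ie_3$ and $R_ie_2$ synchronize exponentially, which proves (11).

Finally, suppose that the initial state is close to the set in the theorem for a given $\nu_0>0$. By Step 2, the distance to $\mathcal C$ is bounded by a small, exponentially decaying function. Hence $\nu$ is close to $\nu_0$, the pair $(\psi_i,\dot\psi_i)$ starts close to $(0,0)$ modulo $2\pi$, and the error term in (20) is small. Exponential stability of the pendulum keeps $(\psi_i,\dot\psi_i)$ small and drives it to zero. This proves the last assertion. ∎
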